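# Which principal strata separate an effect on a non-terminal event from an effect on death?

Claude

*Autonomous unpublished manuscript*

## Abstract

An antibiotic that prevents deaths leaves more patients at risk of a later resistant infection. Principal stratum effects, most recently the feasible-infection causal effect (FICE) among the infected-or-survivors (ios), are intended to remove this contribution of mortality. We ask which strata succeed, allowing every subpopulation defined by the potential event times. In a broad class of cross-world models, including bivariate frailty models, no non-trivial stratum has a zero effect whenever the treatments differ only in mortality. The only exception is exact rank preservation for infection. Under a shared frailty we determine all contrasts that have this property, and all strata in which a treatment with lower infection and death hazards never appears harmful. The largest such stratum is the ios, with its horizon set at the evaluation time. If the frailty is not shared, only trivial contrasts and strata qualify. Finally, we introduce a stratum larger than the ios. Under a shared frailty and rare infections, it uniquely minimizes the worst-case contribution of mortality among strata containing the always-survivors.

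## 1 Introduction

Broad-spectrum antibiotics may save lives in the short term while selecting for resistant bacteria. Death precludes a later resistant infection, whereas infection does not preclude death, so the data follow an illness-death, or semi-competing risks, structure (Xu et al., 2010). In such data, a difference in the cumulative incidence of infection can arise entirely from a difference in mortality (Young et al., 2020).

Principal stratification (Frangakis and Rubin, 2002) responds by restricting the comparison to a subpopulation. Comment et al. (2025) used the always-survivors, and Nevo and Gorfine (2022) used the patients who have the non-terminal event under both treatments. Zehavi et al. (2025) proposed the more inclusive ios stratum. They identified its effect, the FICE, from two illness-death models linked by frailties with correlation $\rho$.

These strata were chosen by considering for whom an effect is well defined. We instead start from the behavior wanted of the effect and solve for the stratum. The effect should vanish if the treatments differ only in mortality. Failing that, it should not indicate harm from a treatment that is better for both infection and death.

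The closest earlier work studies particular estimands. Baklicharov et al. (2025) compare two patients at the last time both are free of an intercurrent event, and give sufficient conditions for this comparison to vanish under the null. Zhao et al. (2026) study related comparisons within a patient. Piccininni and Stensrud (2026) connect survivor effects to separable effects when treatment causes death through an independent mechanism. To our knowledge, there is no earlier necessary and sufficient condition over all strata or all contrasts, and no optimality result for the ios.

Section 2 gives an example and Section 3 sets up the problem. Section 4 presents the results, Section 5 relates them to the antibiotic study, and Section 6 discusses their scope. All proofs are in the Appendix.

## 2 Motivating example

Zehavi et al. (2025) compared an Access antibiotic ($a=0$) with a Watch antibiotic ($a=1$). Let $F_a$ be the one-year infection probability, and let $\Psi_a$ be the probability of being infected or surviving. They estimated $\Psi_0=0.815$, $\Psi_1=0.876$ and, at $\rho=0$, a FICE of 1.5 percentage points. Without covariates, their identification formula at $\rho=0$ is
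$$F_1/\Psi_1-F_0/\Psi_0. \tag{1}$$

Suppose that each patient would be infected at exactly the same time under both antibiotics, unless death came first. The true FICE is then zero. Let each arm follow a frailty illness-death model with a unit exponential frailty and cumulative baseline infection hazard $m=0.11$. Choose the death hazards to reproduce $\Psi_0$ and $\Psi_1$.

If infections occur in the first half of the year and infection-free deaths in the second, then $F_a=m/(1+m)$, and (1) equals $-0.8$ percentage points. If the order is reversed, then $F_a/\Psi_a=m\Psi_a/(1+m\Psi_a)$, and (1) equals $+0.6$ percentage points.

In both cases the observed-data model is correct and no ios patient's infection time is affected. The phenomenon resembles the null paradox of Robins and Wasserman (1997). We will show that no other choice of stratum removes it.

## 3 Setup and causal estimands

### 3.1 Notations and assumptions

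Let $T_1(a)$ and $T_2(a)$ be the potential infection and death times, set to $\infty$ if the event does not occur within one year. We call $H(a)=(T_1(a),T_2(a))$ the *history* in world $a$. For a history $h=(t_1(h),t_2(h))$, let $\tau(h)=\min\{t_1(h),t_2(h)\}$ be the time of its first event.

Pairs of histories fall into 16 patient types, according to which times are finite. "Almost every" (a.e.) pair refers to Lebesgue measure on the finite times within each type. The pair with no events has unit mass.

Treatment $a$ has baseline rates $\alpha_a$ for infection, $\beta_a$ for infection-free death, and $\eta_a$ for death after infection. These are arbitrary non-negative integrable functions on $[0,1]$. A bar denotes integration, as in $\bar\alpha_a(s)=\int_0^s\alpha_a$.

**Assumption 1 (Thresholds).** *There are positive, finite random variables $(U_a,V_a,W_a)$, $a=0,1$, whose joint law does not depend on the rates, and $U_0$ and $U_1$ have the same distribution. The first event in world $a$ is infection when $\bar\alpha_a$ reaches $U_a$, or death when $\bar\beta_a$ reaches $V_a$, with ties counted as infection. After infection at $l$, death occurs when $\int_l^s\eta_a$ reaches $W_a$.*

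Any dependence among the six thresholds is allowed. We refer to $U_0=U_1$ almost surely as *rank preservation*.

**Assumption 2 (Frailty).** *Assumption 1 holds with $(U_a,V_a,W_a)=(E_{a1},E_{a2},E_{a3})/\gamma_a$. The $E_{aj}$ are independent unit exponentials, independent of $(\gamma_0,\gamma_1)$. The frailties are positive and have a common distribution with finite mean.*

Given the frailties, the two worlds are then independent, with hazards $\gamma_a\alpha_a$, $\gamma_a\beta_a$ and $\gamma_a\eta_a$. This is the model of Nevo and Gorfine (2022) and Zehavi et al. (2025). We take equal frailty margins so that equal rates describe equal treatments. Null sets of pairs have probability zero in this model, and rank preservation always fails.

The frailty is *shared* if $\gamma_0=\gamma_1=\gamma$ almost surely. For Gamma margins this means $\rho=1$. Covariates are suppressed, as the results can be applied conditionally on them.

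### 3.2 Existing approaches and causal effects

A *stratum* $P$ is any Borel set of pairs of histories. Its risk difference at time $t\in(0,1]$ is $N_P(t)/\Pr(P)$, where
$$N_P(t)=\Pr\{T_1(1)\le t,\ P\}-\Pr\{T_1(0)\le t,\ P\}.$$
The whole population gives the total effect. The always-survivors have $T_2(0)=T_2(1)=\infty$, and the always-infected have both $T_1(a)$ finite. The infected-or-survivors with horizon $r$ are
$$ios_r=\{T_1(a)\le r\text{ or }T_2(a)>r,\ \text{ for both }a=0,1\}.$$
FICE$(t)$ is the risk difference in $ios=ios_1$, and TV-FICE$(t,r)$ is the risk difference in $ios_r$.

More generally, a *contrast* is any bounded Borel function $k(h_0,h_1)$, with estimand $E[k]=E[k(H(0),H(1))]$. An *outcome contrast* has the form
$$k(h_0,h_1)=w(h_0,h_1)\,\big[\varphi\{t_1(h_1)\}-\varphi\{t_1(h_0)\}\big], \tag{2}$$
with $w$ and $\varphi$ bounded and Borel. Taking $w=1_P$ and $\varphi(s)=1\{s\le t\}$ gives $N_P(t)$. Taking $\varphi(s)=\min(s,t)$ gives restricted mean effects.

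### 3.3 Newly proposed criteria and stratum

A contrast is **null-preserving** if $E[k]=0$ whenever $\alpha_0=\alpha_1$.

Treatment 1 *dominates* if $\alpha_1\le\alpha_0$ and $\beta_1\le\beta_0$, and symmetrically for treatment 0. The rates $\eta_a$ are left free, since they act only after infection. A stratum is **sign-preserving** at $t$ if $N_P(t)\le0$ whenever treatment 1 dominates, and $N_P(t)\ge0$ whenever treatment 0 dominates.

A pair is *discordant* at $t$ if exactly one of its histories has an infection by $t$. Only these pairs contribute to $N_P(t)$. A stratum is *trivial* at $t$ if its discordant pairs form a null set.

We also define the **first-event stratum**
$$fes=\big\{\min\{T_1(0),T_1(1),1\}<\min\{T_2(0),T_2(1)\}\big\}.$$
Its members stay alive under both treatments until an infection occurs under one of them or the year ends. It contains the ios. It adds the patients who die without infection under one treatment, but only after the time at which the other treatment would have led to infection.

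## 4 Characterization of the strata

### 4.1 Null preservation

**Proposition 1.** *Under Assumption 1:*

*(i) If rank preservation fails, every null-preserving outcome contrast is zero a.e. In particular, only trivial strata have a null-preserving risk difference.*

*(ii) If rank preservation holds, every outcome contrast that vanishes outside $fes$ is null-preserving. Conversely, every null-preserving outcome contrast vanishes a.e. outside $fes$.*

Part (i) covers every stratum, weighting and outcome scale, under every frailty law in Assumption 2. Any departure from $U_0=U_1$, however small, is enough.

This also matters when the frailty model serves only as an identification device. Take a frailty model with $\alpha_0=\alpha_1$, and replace the thresholds of world 1 by those of world 0. The law of each arm is unchanged, but now $T_1(0)=T_1(1)$ throughout $fes$. Hence the failure in Section 2 occurs for every non-trivial stratum within $fes$, whichever $\rho$ the analyst specifies.

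Null preservation can be recovered by leaving the form (2). For a bounded Borel function $u$, define $k_u$ by
$$k_u=u\{T_1(1)\}\,1\{T_1(1)<\tau(H(0))\}-u\{T_1(0)\}\,1\{T_1(0)<\tau(H(1))\}.$$
This contrast is non-zero only if the first event across the two worlds is an infection. Its sign records the world in which that infection occurs.

**Proposition 2.** *Under Assumption 2, if the frailty is shared, a contrast is null-preserving if and only if it equals some $k_u$ a.e. If the frailty is not shared, every null-preserving contrast is zero a.e.*

The $k_u$ are weighted versions of Gehan's (1965) score, applied to a patient's two histories. That such scores have mean zero under unequal censoring is classical (Efron, 1967; Gill, 1980). The new part is that no other function of the four event times does so. For example, comparing infection status at $\min\{T_2(0),T_2(1),1\}$ is not null-preserving in the illness-death model. Among always-survivors, that comparison is non-zero for those infected in one world and zero for those infected in both, which no $k_u$ allows.

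### 4.2 Sign preservation

The sign requirement can be met by a stratum, and it singles out the ios.

**Proposition 3.** *Under Assumption 2, fix $t\in(0,1]$.*

*(i) If the frailty is shared, $P$ is sign-preserving at $t$ if and only if there is a Borel function $r:(0,t]\to[t,1]\cup\{\infty\}$ with the following property. For a.e. discordant pair, with infection at $l\le t$ in one history and with other history $x$,*
$$\text{the pair belongs to }P\iff\tau(x)>r(l). \tag{3}$$

*(ii) If the frailty is not shared, only trivial strata are sign-preserving at $t$.*

The choice $r\equiv t$ gives $ios_t$. Therefore **$ios_t$ is the largest sign-preserving stratum**. Every other one is contained in it, apart from a null set and from patients infected by time $t$ under neither treatment.

The whole population and the always-survivors do not satisfy (3). Neither does the one-year ios when $t<1$, because it treats an infection and a death at the same time in $(t,1]$ differently. The guarantee thus holds for FICE$(1)$ and for the curve TV-FICE$(t,t)$, but not for the curve FICE$(t)$.

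It also has a quantitative form on the risk-ratio scale.

**Proposition 4.** *Under Assumption 2 with a shared frailty, suppose that $\beta_1\le\beta_0$ and $\alpha_1\le\psi\alpha_0$ on $[0,t]$, for some $\psi\ge1$. Then*
$$\Pr\{T_1(1)\le t\mid ios_t\}\le\psi\,\Pr\{T_1(0)\le t\mid ios_t\}.$$

A survival benefit therefore cannot push the risk ratio above both one and the largest conditional hazard ratio for infection.

### 4.3 The smallest contribution of mortality

Since no stratum is exact, we ask which comes closest. Take $t=1$ and a shared frailty. For $m,b>0$, let $\mathcal B(P)$ be the supremum of $|N_P(1)|$ over rates such that $\alpha_0=\alpha_1$ has integral $m$ and each of the four death rates has integral at most $b$. Put
$$p=1-e^{-\gamma m},\qquad q=1-e^{-\gamma b}.$$

**Proposition 5.** *Under Assumption 2 with a shared frailty:*

*(i) We have*
$$\mathcal B(\text{whole population})=E[pq],\qquad \mathcal B(ios)=E[p(1-p)q],\qquad \mathcal B(fes)\le\tfrac14E[p^2q].$$
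*The last bound is attained when $\gamma$ is constant.*

*(ii) If $P$ contains the always-survivors and differs from $fes$ on a non-null set of discordant pairs, then $\mathcal B(P)\ge E[p(1-p)q^2]$.*

*Consequently, for each $b$ and all sufficiently small $m$, $fes$ minimizes $\mathcal B$ among strata containing the always-survivors. It is the unique minimizer, up to null sets and non-discordant pairs.*

The conclusion also holds for $N_P(1)/\Pr(P)$, because $\Pr(fes)\ge E[(1-q)^2]$. The table illustrates the results for constant frailty, $p=0.1$ and $q=0.2$.

| Stratum | Sign-preserving at $t=1$ | $\mathcal B$, in percentage points |
|---|---|---|
| Whole population | no | 2.00 |
| ios | yes | 1.80 |
| fes | no | 0.05 |

When $\alpha_0=\alpha_1$ and $\beta_1\le\beta_0$, the total effect is non-negative and the FICE is non-positive. Restricting to the ios thus reverses the direction of the mortality contribution, but hardly reduces its worst-case size. The first-event stratum makes it second order in the infection risk, at the cost of the sign guarantee.

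## 5 Application to the motivating example

We have not reanalyzed the hospital data, but the results bear on three aspects of the published analysis.

First, the main estimate was obtained at $\rho=0$. By Proposition 3(ii), a positive value at $\rho=0$ can arise from a survival benefit alone, even with equal frailty variances. In Section 2 this produces more than a third of the reported estimate. The example does not show that the reported effect is spurious.

Second, a sign guarantee is available from a shared-frailty fit. This requires a common frailty variance, whereas the published estimates were 1.78 and 0.89. Suppose the shared model holds, the one-year risk ratio is the reported 1.20, and Watch does not raise the hazard of infection-free death. Proposition 4 then implies that the supremum of the infection hazard ratio, over times and covariates, is at least 1.20.

Third, the fitted model determines the joint law of the two histories. TV-FICE$(t,t)$, the effect in $fes$, and $E[k_u]$ can therefore all be computed by Monte Carlo from the same fit.

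## 6 Discussion

We characterized principal strata by how their effects respond to mortality. Without rank preservation, none of the non-trivial ones is null-preserving. With a shared frailty, the ios is the largest stratum that preserves the sign, and the first-event stratum comes closest to preserving the null for rare infections. Exact null preservation requires a first-event contrast.

The negative results use unspecified baseline rates, as in the semi-parametric models fitted in practice. Restrictions on the effect on death can change the answer. For example, let $\alpha_0=\alpha_1$ and $\beta_0-\beta_1=\eta_0-\eta_1$ under a shared frailty. Given $\gamma$, the likelihoods of all surviving histories then differ between worlds by a common factor, so the always-survivor effect is zero. This parallels the independent mechanisms of Piccininni and Stensrud (2026).

Our results concern fixed functions of the two histories. They do not cover estimands that intervene on the death mechanism, such as separable effects (Stensrud et al., 2022). Extending the characterization to recurrent infections remains open.

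## References

Baklicharov, G., Van Lancker, K. and Vansteelandt, S. (2025). Robust evaluation of treatment effects in longitudinal studies with truncation by death or other intercurrent events. arXiv:2509.10067.

Comment, L., Mealli, F., Haneuse, S. and Zigler, C. (2025). Survivor average causal effects for continuous time: a principal stratification approach to causal inference with semicompeting risks. arXiv:1902.09304.

Efron, B. (1967). The two sample problem with censored data. *Proceedings of the Fifth Berkeley Symposium*, Vol. 4.

Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. *Biometrics* 58, 21–29.

Gehan, E. A. (1965). A generalized Wilcoxon test for comparing arbitrarily singly-censored samples. *Biometrika* 52, 203–223.

Gill, R. D. (1980). *Censoring and Stochastic Integrals*. Mathematical Centre Tracts 124.

Halmos, P. R. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics* 17, 34–43.

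Nevo, D. and Gorfine, M. (2022). Causal inference for semi-competing risks data. *Biostatistics* 23. arXiv:2010.04485.

Piccininni, M. and Stensrud, M. J. (2026). Effects conditional on post-treatment events generated by independent mechanisms. arXiv:2604.21837.

Robins, J. M. and Wasserman, L. (1997). Estimation of effects of sequential treatments by reparameterizing directed acyclic graphs. *Proceedings of the 13th Conference on Uncertainty in Artificial Intelligence*.

Stensrud, M. J., Young, J. G., Didelez, V., Robins, J. M. and Hernán, M. A. (2022). Separable effects for causal inference in the presence of competing events. *Journal of the American Statistical Association* 117, 175–183.

Xu, J., Kalbfleisch, J. D. and Tai, B. (2010). Statistical analysis of illness-death processes and semicompeting risks data. *Biometrics* 66, 716–725.

Young, J. G., Stensrud, M. J., Tchetgen Tchetgen, E. J. and Hernán, M. A. (2020). A causal framework for classical statistical estimands in failure-time settings with competing events. *Statistics in Medicine* 39, 1199–1236.

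Zehavi, T., Obolski, U., Chowers, M. and Nevo, D. (2025). Causal effects on non-terminal event time with application to antibiotic usage and future resistance. arXiv:2506.09624.

Zhao, R., Stensrud, M. and Wang, L. (2026). Causal inference for all: marginal estimands for outcomes truncated by death. arXiv:2607.00222.

# Appendix

## A Lemmas for the characterization

Write $\emptyset=(\infty,\infty)$ for the history with no events and $d_c=(\infty,c)$ for infection-free death at $c$, so that $d_\infty=\emptyset$. Let $\|\cdot\|$ be the supremum norm.

We test a contrast on distributions supported on a few points, an idea going back to Halmos (1946). Such distributions lie outside our model and $k$ is only measurable, so we first justify passing to them.

### A.1 Concentrated rates

A *design* consists of $J$ ordered windows. Window $j$ is assigned to one of the three transitions and carries finite masses $m_{0j},m_{1j}\ge0$. A window for death after infection has positive mass in at most one world.

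Let $s$ lie in $\mathcal S=\{0<s_1<\dots<s_J<1\}$, and let $\varepsilon$ be small enough that the intervals $[s_j,s_j+\varepsilon]$ are disjoint and lie in $(0,1)$. In world $a$, give the transition of window $j$ the rate $m_{aj}/\varepsilon$ on the $j$th interval. All other rates are zero.

The window in which each event occurs depends only on the thresholds. An event in window $j$ occurs at $s_j+\varepsilon\xi$, where $\xi\in[0,1]$ also depends only on the thresholds. Let $H^s(a)$ be the history with each event moved to the left end of its window. Let $\mathcal T$ be the event that some window contains an event in both worlds.

**Lemma A1.** *Under Assumption 1, suppose a design gives $E[k]\le z$ for all such $s$ and $\varepsilon$. Then, for a.e. $s$,*
$$E\big[k(H^s(0),H^s(1));\ \mathcal T^c\big]\le z+\|k\|\Pr(\mathcal T).$$
*For an outcome contrast, the last term can be omitted.*

*Proof.* Fix a compact set $K\subset\mathcal S$ and a value of the thresholds in $\mathcal T^c$. The function $f(s)=k(H^s(0),H^s(1))$ is bounded and Borel. Each window contains at most one event, so $k(H(0),H(1))=f(s+\varepsilon\xi)$ for a fixed vector $\xi\in[0,1]^J$. By continuity of translation, this converges to $f$ in $L^1(K)$ as $\varepsilon\to0$.

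By Fubini's theorem and dominated convergence, $E[k;\mathcal T^c]$ converges in $L^1(K)$ to the left side of the claim. Since $E[k;\mathcal T^c]\le z+|E[k;\mathcal T]|$, the first statement follows.

Now let $k$ have the form (2). On $\mathcal T$, either both worlds end in infection-free death, so that $k=0$, or both are infected in the same window $j$. In the latter case,
$$|k|\le\|w\|\,|\varphi(s_j+\varepsilon\xi')-\varphi(s_j+\varepsilon\xi'')|,$$
which tends to zero in $L^1(K)$. Hence $E[k;\mathcal T]\to0$ in $L^1(K)$. ∎

### A.2 Two histories in each world

Call histories $(g_0,g_1,x_0,x_1)$ *admissible* if:

- $g_0$ and $g_1$ have the same infection time $l<\min\{\tau(x_0),\tau(x_1)\}$;
- $t_2(g_a)=t_2(x_a)$ whenever $x_a$ contains an infection.

Apart from these equalities the finite times vary freely, and "a.e." refers to Lebesgue measure on the free times. For a fixed $m\ge0$, put
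$$\omega_0=\Pr(U_0>m,U_1>m),\quad \omega_1=\Pr(U_0\le m<U_1),\quad \omega_2=\Pr(U_0\le m,U_1\le m).$$
Equality of the margins gives $\omega_1=\Pr(U_1\le m<U_0)$. Define
$$R=\omega_1\{k(x_0,g_1)+k(g_0,x_1)\}+\omega_0\,k(x_0,x_1).$$

**Lemma A2.** *Under Assumption 1, the following hold for a.e. admissible quadruple.*

*(i) Let $k$ be null-preserving, and suppose the first event in the pair $(x_0,x_1)$, if any, is a death. Then $|R|\le\|k\|\omega_2$. If $k$ is an outcome contrast, then $R=0$.*

*(ii) Let $k$ be the contrast defining $N_P(t)$ for a sign-preserving $P$. Then $R\le0$ if $\tau(x_0)\le\tau(x_1)$, and $R\ge0$ if $\tau(x_1)\le\tau(x_0)$.*

*Proof.* By symmetry, assume $\tau(x_0)\le\tau(x_1)$. Fix which times are finite and the order of the free times; there are finitely many cases. For an integer $M$, use the following design, omitting windows located at $\infty$.

| Location | Transition | Mass in world 0 | Mass in world 1 |
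|---|---|---|---|
| $l$ | infection | $m$ | $m$ |
| $\tau(x_0)$ | first event of $x_0$ | $M$ | $0$ |
| $\tau(x_1)$ | first event of $x_1$ | $M$ | $M$ |
| $t_2(g_0)$ | death after infection | $M$ | $0$ |
| $t_2(g_1)$ | death after infection | $0$ | $M$ |

Treatment 1 dominates in this design. In case (i), $x_0$ contains no infection, so we also have $\alpha_0=\alpha_1$.

Let $\Omega_M$ be the event that all six thresholds are at most $M$. On $\Omega_M$, we have $H^s(a)=g_a$ if $U_a\le m$ and $H^s(a)=x_a$ otherwise, and $\mathcal T$ occurs exactly when both $U_a\le m$. Therefore
$$\big|E[k(H^s(0),H^s(1));\mathcal T^c]-R\big|\le2\|k\|\Pr(\Omega_M^c),\qquad \Pr(\mathcal T)\le\omega_2+\Pr(\Omega_M^c).$$
Apply Lemma A1 with $z=0$, to $\pm k$ in case (i) and to $k$ in case (ii), and let $M\to\infty$. ∎

**Lemma A3.** *Let $k$ be null-preserving. Suppose that either (a) Assumption 1 holds, rank preservation fails and $k$ is an outcome contrast, or (b) Assumption 2 holds. Then $k=k_u$ a.e. for some $u$.*

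*Proof.* Lemma A2(i) with $m=0$ shows that $k$ vanishes at a.e. pair whose first event, if any, is a death. We may therefore drop the last term of $R$. We claim that, for a.e. quadruple covered by Lemma A2(i),
$$k(x_0,g_1)+k(g_0,x_1)=0. \tag{A.1}$$
In case (a), some rational $m$ separates $U_0$ and $U_1$ with positive probability, so $\omega_1>0$ while $R=0$. In case (b), let $m\to0$ along a sequence. Dominated convergence gives
$$\omega_2/m=E[(1-e^{-m\gamma_0})(1-e^{-m\gamma_1})]/m\to0,\qquad\omega_1/m\to E[\gamma_0]>0,$$
and (A.1) again follows.

Put $u(l)=k(\emptyset,(l,\infty))$, and let $g$ denote a history with infection at $l$. We apply (A.1) three times; each conclusion holds a.e. by Fubini's theorem.

1. Taking $x_0=x_1=\emptyset$ gives $k(g,\emptyset)=-u(l)$, and then $k(\emptyset,g)=u(l)$.
2. Taking $(x_0,x_1)=(d_c,\emptyset)$ and $(\emptyset,d_c)$ gives $k(d_c,g)=u(l)=-k(g,d_c)$ for $c>l$.
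3. Let $x$ have an infection at $l'>l$. Take $x_0=d_c$ with $l<c<l'$, $x_1=x$, $g_0=g$ and $g_1=(l,t_2(x))$. By step 2, $k(g,x)=-u(l)$. Exchanging the worlds gives $k(x,g)=u(l)$.

These cases cover a.e. pair whose first event is an infection. ∎

## B Proofs of the propositions

### B.1 Proof of Proposition 1

(i) By Lemma A3, $k=k_u$ a.e. Evaluating (2) at the pair $((l',\infty),(l,\infty))$ gives
$$|u(l)|\le\|w\|\,|\varphi(l)-\varphi(l')|\qquad\text{for a.e. }l<l'.$$
Average over $l'\in(l,l+\varepsilon)$ and let $\varepsilon\to0$. By the Lebesgue differentiation theorem, the right side tends to zero for a.e. $l$. Thus $u=0$ a.e.

(ii) If $U_0=U_1$ and $\alpha_0=\alpha_1$, the infection threshold is reached at the same time in both worlds. So $T_1(0)\ne T_1(1)$ only if a death occurs before that time, which places the pair outside $fes$. The converse is Lemma A2(i) with $m=0$. ∎

### B.2 Proof of Proposition 2

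By Lemma A3, it remains to decide which $k_u$ are null-preserving. Let $S_a(s)=\exp[-\gamma_a\{\bar\alpha_a(s)+\bar\beta_a(s)\}]$. Conditional independence gives
$$E[k_u]=\int_0^1u(l)\,E\big[\{\gamma_1\alpha_1(l)-\gamma_0\alpha_0(l)\}S_0(l)S_1(l)\big]\,dl.$$
This is zero when the frailty is shared and $\alpha_0=\alpha_1$.

Suppose the frailty is not shared. By convexity, $(\gamma_1-\gamma_0)e^{-\gamma_0}\ge e^{-\gamma_0}-e^{-\gamma_1}$, strictly when $\gamma_0\ne\gamma_1$. As the margins are equal,
$$\kappa:=E[(\gamma_1-\gamma_0)e^{-\gamma_0}]>0.$$
If $u$ is not a.e. zero, choose $c>0$ and a set $I\subset(c,1]$ of positive measure on which $u$ has a constant strict sign. Take
$$\alpha_0=\alpha_1=\varepsilon1_I,\qquad\beta_0=c^{-1}1_{[0,c]},\qquad\beta_1=0. \tag{A.2}$$
As $\varepsilon\to0$, $E[k_u]/\varepsilon\to\kappa\int_Iu\ne0$. So $k_u$ is not null-preserving. ∎

### B.3 Proof of Proposition 3

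We first show that (3) is necessary under any frailty law. Let $P$ be sign-preserving and $w=1_P$. Apply Lemma A2(ii) with $m=1$, so that $\omega_1>0$. If $l<t$ and neither $x_0$ nor $x_1$ has an infection by $t$, then a.e.
$$\begin{aligned}w(x_0,g_1)&\le w(g_0,x_1)&&\text{if }\tau(x_0)\le\tau(x_1),\\ w(x_0,g_1)&\ge w(g_0,x_1)&&\text{if }\tau(x_1)\le\tau(x_0).\end{aligned} \tag{A.3}$$

*Step 1: $x=d_c$ with $l<c\le\infty$.* Fix $l$ outside a null set, and let $g$ range over histories with infection at $l$. Let $r^+$ be the essential infimum of $c$ over $\{(c,g):l<c<1,\ w(d_c,g)=1\}$, with $r^+=1$ if this set is null. Define $r^-$ in the same way from $w(g,d_c)$.

By definition, $w(d_c,g)=0$ a.e. for $c<r^+$. If $r^+<1$, then (A.3) gives $w(g,d_c)=1$ a.e. for $c>r^+$, including $c=\infty$. Hence $r^-\le r^+$, and by symmetry $r^-=r^+$.

Taking $x_0=x_1=\emptyset$ in (A.3) shows that $w(\emptyset,g)$ and $w(g,\emptyset)$ are a.e. equal to a single constant depending on $l$. If this constant is one, set $r(l)=r^+$. If it is zero, then $r^+=1$, and we set $r(l)=\infty$. In both cases,
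$$w(d_c,g)=w(g,d_c)=1\{c>r(l)\}\quad\text{a.e., for }c>l.$$
The function $r$ has a Borel version. It equals $1-\int_l^1w(d_c,(l,\infty))\,dc$ when $w(\emptyset,(l,\infty))=1$, and $\infty$ otherwise.

*Step 2: $x$ has an infection at $l'\in(t,1)$.* In (A.3), compare $x$ with $d_c$ and with $d_{c'}$, where $l<c<l'<c'$. By Step 1, both $w(x,g)$ and $w(g,x)$ lie between $1\{c>r(l)\}$ and $1\{c'>r(l)\}$ for a.e. such $c,c'$. So they equal $1\{l'>r(l)\}$ a.e.

*Step 3: deaths before $t$.* Take $x_0=d_c$ and let $x_1$ have an infection at $l'$, with $l<c<l'<t$. The pair $(g_0,x_1)$ is not discordant, so Lemma A2(ii) gives
$$\omega_1w(d_c,g_1)+\omega_0w(d_c,x_1)\le0.$$
Both coefficients are positive, so both indicators vanish. The first gives $r(l)\ge t$ for a.e. $l$. The second, together with its mirror image, shows that $P$ excludes a.e. discordant pair in which a death precedes the infection. This establishes (3).

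Conversely, if (3) holds, then
$$N_P(t)=E\int_{\{l\le t:\ r(l)<\infty\}}S_0(l)S_1(l)\left\{\gamma_1\alpha_1(l)\frac{S_0(r(l))}{S_0(l)}-\gamma_0\alpha_0(l)\frac{S_1(r(l))}{S_1(l)}\right\}dl.$$
Suppose the frailty is shared and treatment 1 dominates. Then $\alpha_1\le\alpha_0$ and $S_0(r(l))/S_0(l)\le S_1(r(l))/S_1(l)$, so the integrand is non-positive. The other direction is symmetric, which proves (i).

For (ii), let $P$ be sign-preserving and non-trivial. Then $r<\infty$ on some set $I\subset(c,t]$ of positive measure, with $c>0$. Under the rates (A.2), treatment 1 dominates, yet $N_P(t)/\varepsilon\to\kappa|I|>0$. This is a contradiction. ∎

### B.4 Proof of Proposition 4

Condition on $\gamma$. For rates $(\alpha,\beta)$, let $F$ be the probability of infection by $t$, let $S$ be the probability of no event by $t$, and put $\Psi=F+S$. The odds
$$\frac FS=\int_0^t\gamma\alpha(l)\exp\Big\{\gamma\int_l^t(\alpha+\beta)\Big\}\,dl$$
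are non-decreasing in both rates. Hence $F/\Psi$ at $(\alpha_1,\beta_1)$ is at most $F/\Psi$ at $(\psi\alpha_0,\beta_0)$.

Let $D$ be the time at which $\bar\beta_0$ reaches $V_0$. At rates $(\alpha,\beta_0)$,
$$F=E\big[1-e^{-\gamma\bar\alpha(D\wedge t)}\mid\gamma\big],\qquad\Psi=1-E\big[e^{-\gamma\bar\alpha(D)};\ D\le t\mid\gamma\big].$$
Replacing $\alpha_0$ by $\psi\alpha_0$ multiplies $F$ by at most $\psi$, by concavity, and does not decrease $\Psi$. Thus the values in the two worlds satisfy $F_1\Psi_0\le\psi F_0\Psi_1$. Average over $\gamma$ and divide by $\Pr(ios_t)=E[\Psi_0\Psi_1]$. ∎

### B.5 Proof of Proposition 5

(i) Write $\alpha$ for the common infection rate. Given $\gamma$, put $Q=1-e^{-\gamma\bar\alpha}$ and $G_a=e^{-\gamma\bar\beta_a}$. Then $Q(1)=p$ and $1-q\le G_a\le1$, and infection in world $a$ has sub-distribution $G_a\,dQ$. Conditionally on $\gamma$, the three numerators are
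$$N_{\rm all}=\int_0^1(G_1-G_0)\,dQ,$$
$$N_{ios}=(1-p)\int_0^1\{G_1(l)G_0(1)-G_0(l)G_1(1)\}\,dQ(l),$$
$$N_{fes}=\iint_{l<l'\le1}\{G_0(l)G_1(l')-G_1(l)G_0(l')\}\,dQ(l)\,dQ(l'). \tag{A.4}$$
To obtain (A.4), note that world $a$ is event-free at $l$ and remains uninfected with probability $G_a(l)\{1-Q(l)\}-\int_l^1G_a\,dQ$. Integrate this against $G_{1-a}(l)\,dQ(l)$, and subtract the result for $a=1$ from that for $a=0$.

The first formula gives $|N_{\rm all}|\le pq$. The second integrand is at most $G_0(l)\{G_1(l)-G_1(1)\}\le q$, so by symmetry $|N_{ios}|\le p(1-p)q$. Both bounds are attained for all $\gamma$ at once by taking $\beta_1=0$ and $\beta_0$ of mass $b$. This mass is placed before the support of $\alpha$ for the first bound, and after it for the second.

For (A.4), write $G_a(s)=\Pr(D_a>s\mid\gamma)$, where $D_a$ is the time at which $\bar\beta_a$ reaches $V_a$. Put $y_a=Q(D_a\wedge1)\in[0,p]$. The $D_a$ are conditionally independent, and evaluating the double integral for fixed $D_0,D_1$ gives
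$$N_{fes}=E[\min(y_0,y_1)(y_1-y_0)\mid\gamma].$$
The quantity in brackets is at most $p^2/4$. It is positive only if $D_0<1$, which has probability at most $q$. By symmetry, $|N_{fes}|\le p^2q/4$. For constant $\gamma$, equality holds if $\beta_1=0$ and $\beta_0$ places mass $b$ on an interval where $Q=p/2$. Averaging over $\gamma$ proves (i).

(ii) Let $\Delta=1_P-1_{fes}$, which is zero on the always-survivors. By symmetry, assume that $\Delta\ne0$ on a non-null set of pairs with infection only in world 1.

Consider designs with one infection window at $l$, of mass $m$ in both worlds, and one or both of the following windows:

- infection-free death at $c$, with mass $b$ in world 0 only;
- death after infection at $e>l$, with mass $b$ in world 1 only.

These rates belong to the class defining $\mathcal B$. Both $G_a$ are constant on the support of $\alpha$, so (A.4) vanishes. Hence $N_P(1)$ is the mean of the outcome contrast with $w=\Delta$ and $\varphi(s)=1\{s\le1\}$. By Lemma A1, applied with both signs, the mean of this contrast at $(H^s(0),H^s(1))$ is at most $\mathcal B(P)$ in absolute value for a.e. $s$.

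Apart from always-survivors, the only discordant pairs that can arise are
$$(d_c,(l,\infty)),\qquad(\emptyset,(l,e)),\qquad(d_c,(l,e)).$$
If $\Delta$ is non-null on the first kind, use the window at $c$ without the one at $e$. If it is non-null on the second kind, do the reverse. Otherwise it vanishes a.e. on both kinds and is non-null on the third, and we use both windows.

In each case there is a set of $s$ of positive measure on which exactly one pair contributes, with $|\Delta|=1$. That pair has probability at least $E[p(1-p)q^2]$, which proves (ii).

Finally, as $m\to0$, dominated convergence gives $E[p^2q]/m\to0$ and $E[p(1-p)q^2]/m\to E[\gamma q^2]>0$. For small $m$, the lower bound in (ii) therefore strictly exceeds $\mathcal B(fes)$. ∎
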